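# The Exact Greedy Curvature Bound in Finite-Horizon Set and String Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case performance of the greedy algorithm in terms of its greedy curvature $\alpha_G=1-\alpha$ and the horizon $K$. The previous guarantee, $\alpha+(1-\alpha)/K$, is due to Conforti and Cornuéjols, and Van Over, Li, Chong and Pezeshki showed that a computable bound always meets it. For set matroids we give a tighter computable bound that needs no additional function values and has the best possible guarantee. This guarantee exceeds the old one exactly when $\alpha_G>1/(K-1)$. Under a cardinality constraint the exact ratio is $\frac1K\sum_{i=0}^{K-1}\max\{(1-1/K)^i,\alpha\}$, which tends to $1+\alpha\ln\alpha$ for $\alpha\ge1/e$. If the objective is submodular only within the horizon, the limit is $(1+\alpha^2)/2$. No algorithm with polynomially many queries improves either limit. For uniform string matroids we find the best bound obtainable from the values that the greedy algorithm evaluates.

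## I. Introduction

Sensor placement and many other decision problems ask for $K$ actions that maximize an objective with diminishing returns. Exact optimization is usually out of reach, so the greedy algorithm is used, and one wants to know afterwards how much was lost. The greedy curvature $\alpha_G$ of Conforti and Cornuéjols [2] suits this purpose because it can be read off the run itself. It certifies the ratio $1-\alpha_G(K-1)/K$.

Van Over, Li, Chong and Pezeshki [1] constructed a computable upper bound $B$ on the optimum. Their main theorem says that the greedy value divided by $B$ is at least this ratio. Later work [3], [4] simplified the upper bound and weakened the hypotheses, but the guarantee in terms of $\alpha_G$ stayed the same.

We improve both the upper bound and the guarantee, and we prove that the new guarantees are best possible.

- For every set matroid we give a computable bound $B^*\le B$. It certifies the exact worst-case ratio $\Lambda_K(\alpha)$ (Theorems 2 and 3).
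- For uniform set matroids we find the exact ratio in closed form, for every $K$, every $\alpha$, and every number of steps beyond the horizon for which the objective remains submodular (Theorems 4 and 5). No algorithm with a subquadratic number of queries has a better ratio.
- For uniform string matroids the old guarantee is exact. There we give an upper bound that is optimal on every instance, given the data of the run (Theorem 6).

Section II fixes notation and Section III reviews earlier bounds. Section IV contains the results and their proofs. Section V applies them to sensor coverage.

## II. Mathematical Preliminaries

### A. Problem Setup

Let $(N,X)$ be a matroid of rank $K\ge2$ on a finite set $N$. The objective $f$ is defined on a family $\mathcal D\supseteq X$ that is closed under taking subsets. We write $S+a$ for $S\cup\{a\}$, $f(a)$ for $f(\{a\})$, and $\rho_a(S)=f(S+a)-f(S)$. An element $a\notin S$ is **feasible** at $S$ if $S+a\in X$.

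The greedy algorithm starts from $G_0=\emptyset$. For $i=1,\dots,K$ it sets $G_i=G_{i-1}+g_i$, where $g_i$ maximizes $\rho_a(G_{i-1})$ over feasible $a$. Ties are broken arbitrarily. Put
$$p_i=\rho_{g_i}(G_{i-1}),\qquad P_j=p_1+\dots+p_j .$$
Let $O$ be an optimal basis. We assume $f(O)>0$.

### B. String Matroids

Two classes of string matroids are treated in [1]. The first consists of the orderings of the independent sets of a set matroid, with an objective that ignores order. This is the problem above with $\mathcal D=X$, and we use set notation for it.

The second is the **uniform string matroid**. It contains all strings of length at most $K$ over a finite action set, with repetition allowed. Here $S+a$ means concatenation, inclusion is replaced by the prefix order, and every action is feasible at every step. This class appears only in Section IV-C.

### C. Assumptions for the Results

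**Assumption 1.** We have $f(\emptyset)=0$, and $0\le\rho_a(T)\le\rho_a(S)$ whenever $S\subseteq T$, $a\notin T$ and $T+a\in\mathcal D$. For strings, the condition $a\notin T$ is dropped.

It follows that $f(G_j)=P_j$ and $p_1\ge\dots\ge p_K\ge0$. For sets, telescoping gives
$$f(T)\le f(S)+\sum_{a\in T\setminus S}\rho_a(S)\qquad(S\subseteq T\in\mathcal D).\tag{1}$$

**Assumption 2.** The number $\alpha\in[0,1]$ satisfies $\rho_a(G_{i-1})\ge\alpha f(a)$ for all $i\le K$ and all $a$ feasible at $G_{i-1}$.

The largest such $\alpha$ is $1-\alpha_G$, where $\alpha_G$ is the **greedy curvature** of the run. We read $z/\alpha$ as $+\infty$ when $\alpha=0$. We also write $z_+=\max\{z,0\}$ and $q=1-1/K$.

## III. Previous Work

Earlier guarantees fall into three categories.

**Category 1. Bounds for a whole class.** For $\mathcal D=2^N$, the greedy ratio is at least $1/2$ on every matroid [6] and at least $1-q^K$ on uniform matroids [5]. Nemhauser and Wolsey [7] proved matching query lower bounds for the uniform case. Theorem 5 uses their method of hiding an optimal set.

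**Category 2. Curvatures of the whole function.** The total curvature $c\ge\alpha_G$ restricts the marginal gains at all sets. It yields the greedy ratios $1/(1+c)$ and, for uniform matroids, $(1-e^{-c})/c$ [2]. The latter is refined in [9] using the overlap of the greedy and optimal sets. The best ratio with polynomially many queries is $1-c/e$ [8]. Pedramfar and Aggarwal [11] extend this result to feasible queries and weak diminishing returns. Their hard instances, like ours, use an exponential profile with a floor. Functions defined only on $X$ need not extend to $2^N$ [10], and curvatures for strings are studied in [12]. These hypotheses concern values away from the greedy path and do not follow from a bound on $\alpha_G$.

**Category 3. Bounds computed from the instance.** Our starting point is the following result.

**Theorem 1** (Conforti and Cornuéjols [2]). $f(G_K)/f(O)\ge\alpha+(1-\alpha)/K$.

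Let $\alpha_i$ be the largest number in $[0,1]$ for which the inequality of Assumption 2 holds at step $i$. Let $c_i$ be the largest $f(a)$ with $a$ feasible at $G_{i-1}$, and let $R$ be the sum of the $K$ largest singleton values. The upper bounds of [1] and [4] are, respectively,
$$B=\min\Big\{R,\ \sum_{i=1}^K\frac{p_i}{\alpha_i}\Big\},\qquad B_s=\sum_{i=1}^Kc_i .$$
Each is shown there to certify at least the ratio of Theorem 1. The same ratio is the greedy curvature bound in the review [13].

For $\mathcal D=2^N$, other upper bounds are available [14], [15], [16]. They rely on submodularity outside $X$, and their guarantees are not stated in terms of $\alpha_G$. On a particular instance they may be smaller than our bounds, in which case one takes the minimum.

## IV. Main Results

### A. Arbitrary Set Matroids

The proofs for $B$ and $B_s$ estimate $f(O)$ by its singleton values. We make such an estimate after every greedy prefix, using only independent sets.

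**Definition 1.** For $0\le j<K$, let
$$M_j=\max\Big\{\sum_{a\in A}\rho_a(G_j):\ A\cap G_j=\emptyset,\ A\cup G_j\in X\Big\},$$
and define
$$B^*=\min_{0\le j<K}\,(2P_j+M_j).$$

Computing $M_j$ is a linear maximization over a contracted matroid, so sorting and independence tests suffice. The greedy run has already evaluated all the weights.

The first lemma uses the exchange idea behind the factor $1/2$ in [6].

**Lemma 1.** $f(O)\le B^*$.

*Proof.* We construct bases $H_i\supseteq G_i$, starting with $H_0=O$. If $g_i\in H_{i-1}$, let $H_i=H_{i-1}$. Otherwise extend $G_i$ to a basis using elements of $H_{i-1}$. This gives $H_i=H_{i-1}-o+g_i$ for some $o\in H_{i-1}\setminus G_{i-1}$. Since $o$ is feasible at $G_{i-1}$,
$$f(H_{i-1})-f(H_i)\le\rho_o(H_{i-1}-o)\le\rho_o(G_{i-1})\le p_i.\tag{2}$$
Hence $f(O)\le P_j+f(H_j)$. By (1), $f(H_j)\le P_j+M_j$. ∎

The second lemma adapts the ordering argument of [2].

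**Lemma 2.** We have $M_j\le\sum_{i>j}\min\{p_{j+1},c_i\}$ and $c_i\le p_i/\alpha_i\le p_i/\alpha$.

*Proof.* The weights are nonnegative, so $M_j$ is attained by a set $A$ with $G_j\cup A$ a basis. Label the elements of $A$ as $a_K,a_{K-1},\dots,a_{j+1}$, in that order, as follows. When $a_i$ is to be chosen, $G_j$ and the unlabeled elements form an independent set of size $i$. By augmentation, one of its elements is feasible at $G_{i-1}$. That element lies in $A$ because $G_j\subseteq G_{i-1}$, and we call it $a_i$.

Now $\rho_{a_i}(G_j)\le f(a_i)\le c_i$, and the greedy rule gives $\rho_{a_i}(G_j)\le p_{j+1}$. Finally, $\alpha_if(a)\le\rho_a(G_{i-1})\le p_i$ for every $a$ feasible at $G_{i-1}$. ∎

**Definition 2.** For any nonzero sequence $p_1\ge\dots\ge p_K\ge0$ with partial sums $P_j$, put
$$T_j(p)=2P_j+\sum_{i>j}\min\Big\{p_{j+1},\frac{p_i}{\alpha}\Big\},\qquad V(p)=\min_{0\le j<K}T_j(p).$$
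Define $\Lambda_K(\alpha)=\min_pP_K/V(p)$.

The minimum exists by homogeneity and compactness. Its reciprocal is the value of a linear program with $O(K^2)$ variables and constraints: maximize $v$ over nonincreasing $p\ge0$ with $P_K=1$, subject to
$$v\le2P_j+\sum_{i>j}z_{ij},\qquad z_{ij}\le p_{j+1},\qquad\alpha z_{ij}\le p_i .$$

**Theorem 2.** For every set matroid of rank $K$, we have $B^*\le\min\{B,B_s\}$ and
$$\frac{f(G_K)}{f(O)}\ \ge\ \frac{f(G_K)}{B^*}\ \ge\ \Lambda_K(\alpha).$$
For every $K$ and $\alpha$, both inequalities are equalities for some greedy run on a partition matroid with $\mathcal D=2^N$.

*Proof.* Clearly $B^*\le M_0\le R$. Lemma 2 gives $M_0\le B_s\le\sum_ip_i/\alpha_i$ and $B^*\le V(p)$. With Lemma 1, this proves the inequalities.

For equality, take a minimizer $p$ in Definition 2. Let the matroid allow at most one element from each pair $\{g_i,o_i\}$, $1\le i\le K$. For $0\le j<K$, define weights
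$$w_j(g_i)=\begin{cases}p_i,&i>j,\\0,&i\le j,\end{cases}\qquad w_j(o_i)=\begin{cases}\min\{p_{j+1},p_i/\alpha\},&i>j,\\p_i,&i\le j.\end{cases}$$
They are nonnegative and nonincreasing in $j$. Set
$$\ell_j(S)=P_j+\sum_{a\in S}w_j(a),\qquad f(S)=\min_j\ell_j(S).$$
Then $f$ is monotone and $f(\emptyset)=0$. For $j\le k$,
$$\ell_j(S)+\ell_k(T)-\ell_j(S\cap T)-\ell_k(S\cup T)=\sum_{a\in S\setminus T}\big(w_j(a)-w_k(a)\big)\ge0 .$$
Choosing minimizing indices, and interchanging $S$ and $T$ if necessary, shows that $f$ is submodular. This step is an instance of Topkis's partial minimization principle [17].

Let $G_j=\{g_1,\dots,g_j\}$, and let $a\in\{g_i,o_i\}$ with $i>j$. For $k\le j$ we have $\ell_k(G_j)=P_j$ and $\ell_k(G_j+a)=P_j+w_k(a)$. For $k>j$, every value of $\ell_k$ is at least $P_j+p_{j+1}\ge P_j+w_j(a)$. Therefore $f(G_j)=P_j$ and $\rho_a(G_j)=w_j(a)$.

Thus $g_1,\dots,g_K$ is a greedy run of value $P_K$. Assumption 2 holds because $w_j(a)\ge p_i\ge\alpha w_0(a)$. Finally, $\ell_j(\{o_1,\dots,o_K\})=T_j(p)$ for every $j$, so the optimum is at least $V(p)$. ∎

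We next measure the improvement over Theorem 1. For $1/2\le\alpha<1$, let $r$ be the positive root of
$$\alpha^{-r}=1+r.\tag{3}$$
The function $r\mapsto\alpha^{-r}-1-r$ is strictly convex, vanishes at $0$, equals $1/\alpha-2\le0$ at $1$, and tends to infinity. So the root is unique and $r\ge1$, with equality only for $\alpha=1/2$.

**Theorem 3.**

(a) $\Lambda_K(\alpha)\ge\max\{1/2,\ \alpha+(1-\alpha)/K\}$. Moreover, $\Lambda_K(\alpha)>\alpha+(1-\alpha)/K$ if and only if $1-\alpha>1/(K-1)$.

(b) For fixed $\alpha$ and $K\to\infty$,
$$\Lambda_K(\alpha)-\alpha=\begin{cases}\Theta\big(K^{-(1-1/r)}\big),&1/2<\alpha<1,\\ \Theta(1/\ln K),&\alpha=1/2.\end{cases}$$
For $\alpha<1/2$, we have $\Lambda_K(\alpha)\to1/2$.

For example, at $\alpha=1/\sqrt3$ the excess over $\alpha$ has order $K^{-1/2}$, whereas Theorem 1 gives order $K^{-1}$.

*Proof.* (a) The bound $1/2$ follows from $V\le T_{K-1}=2P_K-p_K$. Also $T_0\le Kp_1$ and $\alpha T_0\le\alpha p_1+P_K-p_1$. Hence
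$$P_K\ge\alpha V+(1-\alpha)p_1\ge\Big(\alpha+\frac{1-\alpha}K\Big)V.$$
Suppose equality holds throughout and $\alpha<1$. Then $V=T_0=Kp_1$, which forces $p_i\ge\alpha p_1$ for all $i$. Since also $P_K=(1+(K-1)\alpha)p_1$, we get $p_i=\alpha p_1$ for $i\ge2$. The inequality $V\le T_1$ becomes $K\le2+(K-1)\alpha$, that is, $1-\alpha\le1/(K-1)$.

Conversely, under this condition the sequence $(1,\alpha,\dots,\alpha)$ has $T_0=K$ and $T_j=2+(K+j-2)\alpha\ge K$ for $j\ge1$. It therefore gives equality.

(b) Let $1/2\le\alpha<1$, $\kappa=2-1/\alpha$ and $\theta=1-1/r$. Put
$$\delta:=\frac{P_K}\alpha-V=\max_{0\le j<K}\Big[\sum_{i>j}\Big(\frac{p_i}\alpha-p_{j+1}\Big)_+-\kappa P_j\Big].\tag{4}$$
We have $P_K/V-\alpha=\alpha\delta/V$ and $P_K\le V\le2P_K$. So it suffices to find the order of $\min_p\delta/P_K$.

*Lower bound.* Normalize $P_K=1$, and set $x_0=1/(2K)$ and $x_1=p_1/\alpha>x_0$. The term $j=0$ in (4) shows that $\delta\ge(1-\alpha)x_1>0$. For every $x>0$,
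$$\sum_{i:\,p_i\le x}\Big(\frac{p_i}\alpha-x\Big)_+-\kappa\sum_{i:\,p_i>x}p_i\ \le\ \delta.\tag{5}$$
To see this, use (4) with $j=|\{i:p_i>x\}|$. If $j=K$, the left side of (5) is nonpositive.

Let $C=\int_1^{1/\alpha}(1/\alpha-z)z^{r-2}\,dz>0$. If $r>1$, integration and (3) give $C=\kappa/(r-1)$. If $r=1$, then $\kappa=0$.

Multiply (5) by $x^{r-2}$ and integrate over $[x_0,x_1]$. An index with $p_i\le x_0$ contributes a nonnegative amount. Any other index contributes
$$Cp_i^r-\kappa p_i\int_{x_0}^{p_i}x^{r-2}\,dx=Cp_ix_0^{r-1}.$$
The $p_i$ exceeding $x_0$ sum to at least $1/2$, so
$$\frac C2\,x_0^{r-1}\le\delta\int_{x_0}^{x_1}x^{r-2}\,dx .$$
For $r=1$ we have $x_1\le2$, and so $\delta\ge C/(2\ln(4K))$. For $r>1$ we use $x_1\le\delta/(1-\alpha)$ and obtain
$$\delta\ge\tfrac12\,\kappa^{1/r}\big((1-\alpha)/K\big)^\theta .$$

*Upper bound.* Take $p_i=i^{-1/r}$, and let $C'=\int_1^{1+r}(z^{-1/r}/\alpha-1)\,dz$. In the sum in (4), the first term is at most $1$. Comparing the other terms with an integral bounds the sum by $1+C'(j+1)^\theta$.

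If $r>1$, then (3) gives $C'=\kappa/\theta$, and
$$\kappa P_j\ge\kappa\int_1^{j+1}z^{-1/r}\,dz=C'\big((j+1)^\theta-1\big).$$
If $r=1$, then $\theta=\kappa=0$. In both cases $\delta\le1+C'$. Since $P_K\ge K^\theta$, and $P_K\ge\ln K$ when $r=1$, the upper bounds follow.

Finally, $\Lambda_K$ is nondecreasing in $\alpha$. For $\alpha<1/2$ this gives $1/2\le\Lambda_K(\alpha)\le\Lambda_K(1/2)\to1/2$. ∎

### B. Uniform Set Matroids

Now let $X=\{S:|S|\le K\}$. Here the improvement over Theorem 1 persists as $K\to\infty$, for every $\alpha<1$. Its size depends on how far beyond the horizon Assumption 1 holds, so we take
$$\mathcal D=\{S:|S|\le K+d\},\qquad d\in\{0,1,2,\dots,\infty\}.$$
The model of [1] is $d=0$, and the classical model is $d=\infty$. The greedy algorithm never evaluates $f$ outside $X$.

**Definition 3.** For $l\ge0$, put
$$n_l=K-(l-d)_+,\qquad\gamma_{l+1}=q^{\min\{l,d\}}\,\frac{n_l-1}{K-1},$$
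and define
$$\Phi_{K,d}(\alpha)=\frac1K\sum_{i=1}^K\max\{\gamma_i,\alpha\}.$$

The sequence $\gamma_i$ decreases from $\gamma_1=1$. Its partial sums $\Gamma_l$ satisfy
$$2\Gamma_l-\Gamma_{\min\{l,d\}}+n_l\gamma_{l+1}=K\qquad(0\le l<K).\tag{6}$$
For $l\le d$ this is the geometric series formula. For $l>d$ it follows by induction from $n_l\gamma_{l+1}=(n_l-1)\gamma_l$.

The main difficulty is that Assumption 2 says nothing about an optimal element after it has been selected. The late gains need not be as large as $\alpha f(O)/K$. We handle this by separating out the gains of the selected optimal elements.

Let $I=\{i<K:g_i\in O\}$, and list the other indices as $i_1<\dots<i_k=K$. Then $|O\setminus G_{K-1}|=k$. Define
$$\sigma_l=\begin{cases}p_{i_l},&l\le k,\\p_K,&k<l\le K,\end{cases}\qquad Z_l=\sigma_1+\dots+\sigma_l,\qquad\xi=\sum_{i\in I}(p_i-p_K)\ge0 .$$
Note that $P_K=Z_K+\xi$.

**Lemma 3.** We have $Kp_K\ge\alpha f(O)-\xi$. Moreover, $Z_m\ge(f(O)-\xi)\Gamma_m/K$ for $0\le m\le K$.

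*Proof.* Assumption 2 gives $\alpha f(g_i)\le p_i$ for $i\in I$, and $\alpha f(o)\le p_K$ for $o\in O\setminus G_{K-1}$. Summing and using (1) proves the first claim.

For the second, put $W=f(O)-\xi$. We first show that
$$W\le2Z_l-Z_{\min\{l,d\}}+n_l\sigma_{l+1}\qquad(0\le l<K).\tag{7}$$
Start with $H=O$ and follow greedy steps $1,\dots,K-1$.

- At a step in $I$, leave $H$ unchanged.
- At step $i_l$ with $l\le d$, add $g_{i_l}$.
- At step $i_l$ with $l>d$, replace a remaining element of $O\setminus G_{K-1}$ by $g_{i_l}$.

There are at most $k-1$ replacements, so an element is always available. The set $H$ stays in $\mathcal D$ and contains the current greedy set. As in (2), a replacement at step $i_l$ lowers $f(H)$ by at most $\sigma_l$.

Let $l<k$, and consider $H$ after $j=i_{l+1}-1$ steps. It has $K+\min\{l,d\}$ elements. By (1) and the greedy rule,
$$f(O)-\big(Z_l-Z_{\min\{l,d\}}\big)\le f(H)\le P_j+\big(K+\min\{l,d\}-j\big)\sigma_{l+1}.$$
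Exactly $j-l$ of the first $j$ steps lie in $I$. Hence
$$P_j\le Z_l+\xi+(j-l)p_K\le Z_l+\xi+(j-l)\sigma_{l+1}.$$
Combining the last two displays proves (7) for $l<k$. From $l=k-1$ onward, the right side of (7) increases by $p_K$ at each step. So (7) holds for all $l<K$.

Let $E_l=Z_l-W\Gamma_l/K$. Subtracting $W/K$ times (6) from (7) gives
$$n_lE_{l+1}\ge(n_l-2)E_l+E_{\min\{l,d\}}.$$
We have $E_0=0$, and $n_l\ge2$ unless $d=0$ and $l=K-1$. In that exceptional case $\gamma_K=0$, so $E_K\ge E_{K-1}$. Induction now gives $E_m\ge0$ for all $m$. ∎

**Theorem 4.** On a uniform matroid of rank $K$,
$$\frac{f(G_K)}{f(O)}\ge\Phi_{K,d}(\alpha).$$
Furthermore,
$$\Phi_{K,0}(\alpha)\ge\frac{1+\alpha^2}2,\qquad\Phi_{K,\infty}(\alpha)\ge\begin{cases}1+\alpha\ln\alpha,&\alpha\ge1/e,\\1-1/e,&\alpha\le1/e,\end{cases}$$
and the right sides are the limits as $K\to\infty$.

*Proof.* Let $m$ be the number of $i\le K$ with $\gamma_i>\alpha$, so that $K\Phi_{K,d}(\alpha)=\Gamma_m+(K-m)\alpha$. By Lemma 3,
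$$\begin{aligned}P_K&\ge Z_m+(K-m)p_K+\xi\\&\ge\frac{\Gamma_m}K\big(f(O)-\xi\big)+\frac{K-m}K\big(\alpha f(O)-\xi\big)+\xi\\&=\Phi_{K,d}(\alpha)f(O)+\frac{m-\Gamma_m}K\,\xi .\end{aligned}$$
Since $\Gamma_m\le m$, the first claim follows.

For $d=0$, the number $\Phi_{K,0}(\alpha)$ is the mean of the convex function $z\mapsto\max\{z,\alpha\}$ at $K$ equally spaced points of $[0,1]$, endpoints included. This mean is a convex combination of the trapezoidal sums with $K-1$ intervals and with one interval. Both are at least the integral, which is $(1+\alpha^2)/2$.

For $d=\infty$, write $z\in[0,K]$ as $z=j+\lambda$, with $j\in\{0,\dots,K-1\}$ and $\lambda\in[0,1]$. Then
$$\begin{aligned}\Phi_{K,\infty}(\alpha)&\ge\frac{\Gamma_j+\lambda\gamma_{j+1}+(K-z)\alpha}K\\&=1-q^j\Big(1-\frac\lambda K\Big)+\alpha\Big(1-\frac zK\Big)\ \ge\ 1-e^{-z/K}+\alpha\Big(1-\frac zK\Big).\end{aligned}$$
Choose $z=K\min\{1,\ln(1/\alpha)\}$. The limits follow from Riemann sums for $\max\{x,\alpha\}$ and $\max\{e^{-x},\alpha\}$ on $[0,1]$. ∎

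**Remark 1.** On uniform matroids one should use the upper bound $\min\{B^*,f(G_K)/\Phi_{K,d}(\alpha)\}$. Termwise comparison shows that $\Phi_{K,\infty}(\alpha)$ is at least both $1-q^K$ and $\alpha+(1-\alpha)/K$. It exceeds both whenever $q^{K-1}<\alpha<q$.

We now construct matching instances. Put $u_i=\max\{\gamma_i,\alpha\}$ for all $i\ge1$, and $s_0=v_1=1$. For integers $c\ge1$, define
$$\eta_c=\frac{u_{\min\{c,d\}+1}}{K-1},\qquad s_c=\Big(1-\sum_{i\le c}\eta_i\Big)_+,\qquad\tau_c=\frac{s_{c-1}-s_c}{\eta_c},\qquad v_{c+1}=\tau_cu_{c+1}.$$
Let $h(c)=v_1+\dots+v_c$, with $h(0)=0$.

The factor $\tau_c\in[0,1]$ equals $1$ while $s_c>0$, and equals $0$ once $s_{c-1}=0$. Thus $\tau$ and $v$ are nonincreasing. Since $0<\eta_c\le1/(K-1)$, we have $\tau_c=1$ for $c<K$. In particular, $h(K)=K\Phi_{K,d}(\alpha)$.

**Lemma 4.** Let $1\le t<K$, and let $Y\subseteq N$ have $K$ elements. For $S\in\mathcal D$, write $b=|S\setminus Y|$ and $y=|S\cap Y|$, and set
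$$f_Y(S)=\begin{cases}h(b+y),&y\le t,\\h(b+t)+(y-t)s_{b+t-1},&y\ge t.\end{cases}$$
Then $f_Y$ satisfies Assumption 1, and $f_Y(Y)\ge K(K-t)/(K-1)$.

*Proof.* We use two facts.

(i) *We have $s_c\le v_{c+1}$ for all $c\ge0$.* For $c=0$ this is an equality. For $c\ge1$, note that $\gamma_c-\gamma_{c+1}=q^{\min\{c,d\}}/(K-1)\le\eta_c$. Summing gives $s_c\le(\gamma_{c+1})_+\le u_{c+1}$, and $\tau_c=1$ whenever $s_c>0$.

(ii) *For $0\le z\le K-1$, the quantity $\mu(c,z)=u_{c+1}-z\eta_c$ is nonincreasing in $c$ and $z$. It is nonnegative if $c+z+1\le K+d$.* For $c\le d$ it equals $u_{c+1}(1-z/(K-1))$. For $c\ge d$ the number $\eta_c$ is constant. This proves monotonicity, and nonnegativity for $c\le d$. For $c>d$, the size condition says $z\le n_c-1$, whence
$$z\eta_c\le\max\{q^d,\alpha\}\frac{n_c-1}{K-1}\le u_{c+1}.$$

The marginal gains of $f_Y$ are
$$\rho_a(S)=\begin{cases}v_{b+y+1},&y<t,\\s_{b+t-1},&y\ge t,\ a\in Y,\\\tau_{b+t}\,\mu(b+t,y-t),&y\ge t,\ a\notin Y.\end{cases}$$
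When $S+a\in\mathcal D$, fact (ii) shows that each branch is nonnegative and nonincreasing in $b$ and $y$. As $y$ passes from $t-1$ to $t$, the gain changes from $v_{b+t}$ to either $s_{b+t-1}$ or $v_{b+t+1}$. By (i) and the monotonicity of $v$, neither is an increase. This proves Assumption 1.

Finally, (i) gives $h(t)\ge ts_{t-1}$. So $f_Y(Y)\ge Ks_{t-1}\ge K\big(1-\frac{t-1}{K-1}\big)$. ∎

**Theorem 5.** Fix $K$, $d$ and $\alpha$.

(a) Some greedy run satisfying Assumptions 1 and 2 has ratio exactly $\Phi_{K,d}(\alpha)$.

(b) Let $1\le t<K$ and $n=|N|\to\infty$. Consider any randomized algorithm that makes $o(n^{t+1})$ value queries in $\mathcal D$ and returns a feasible set. There is an instance, whose greedy run satisfies Assumptions 1 and 2, on which the algorithm has expected ratio at most
$$\frac{K-1}{K-t}\,\Phi_{K,d}(\alpha)+o(1).$$

*Proof.* Fix $K$ elements of $N$, give them priority in ties, and choose $Y$ disjoint from them. At a set of size $b<K$ that misses $Y$, all marginal gains of $f_Y$ equal $u_{b+1}\ge\alpha$. All singleton values equal $1$. Thus the greedy algorithm selects the fixed elements, satisfies Assumption 2, and obtains $h(K)=K\Phi_{K,d}(\alpha)$. Lemma 4 with $t=1$, together with Theorem 4, proves (a).

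For (b), we first find a number $L\ge K$, independent of $n$, such that $f_Y(S)=h(|S|)$ for all $S\in\mathcal D$ with $|S|>L$. For finite $d$, take $L=K+d$. For $d=\infty$, replace $\alpha$ by $\max\{\alpha,\gamma_K\}>0$. This leaves $\Phi_{K,d}$ unchanged and only strengthens Assumption 2. Then $s_c=0$ for $c\ge(K-1)/\alpha$. If $s_{b+t-1}=0$, then $h$ is constant from $b+t$ onward. So $L=K+\lceil(K-1)/\alpha\rceil$ works.

Fix the random bits of the algorithm and run it on the function $S\mapsto h(|S|)$. Its at most $Q=o(n^{t+1})$ queries and its output do not depend on $Y$. Now choose $Y$ uniformly among the $K$-subsets of the $n-K$ other elements. The probability that one of these sets has size at most $L$ and meets $Y$ in more than $t$ elements is at most
$$(Q+1)\binom L{t+1}\Big(\frac K{n-K}\Big)^{t+1}=o(1).$$
Outside this event the algorithm behaves identically on $f_Y$, and its output has value at most $h(K)$. Every feasible value is at most $K$. Averaging over the random bits, some fixed $Y$ gives expected value at most $h(K)+o(1)$. Now divide by the lower bound on $f_Y(Y)$ from Lemma 4. ∎

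**Remark 2.** Taking $t=1$ shows that, for each $K$, the greedy algorithm has the best worst-case ratio among algorithms with $o(n^2)$ queries. Fixing $t$ and letting $K$ grow shows that no algorithm with polynomially many queries improves the limits in Theorem 4. This differs from the situation for total curvature, where the greedy ratio can be beaten [8].

### C. Uniform String Matroids

Suppose there are at least two actions, and let $p'_i=\max_{a\ne g_i}\rho_a(G_{i-1})$ be the second-best gain at step $i$. Define
$$B^\circ=\max\Big\{P_K,\ \max_{0\le j<K}\big[P_j+p'_{j+1}+(K-j-1)p_{j+1}\big]\Big\}.$$

**Theorem 6.** On a uniform string matroid, $B^\circ$ is the largest optimal value among all string submodular functions that agree with $f$ on the strings $G_j+a$, $0\le j<K$. Moreover, $B^\circ\le B_s\le\sum_ip_i/\alpha_i$, and
$$\frac{f(G_K)}{f(O)}\ge\frac{f(G_K)}{B^\circ}\ge\alpha+\frac{1-\alpha}K .$$
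For every $K$ and $\alpha$, some instance gives equality throughout this display.

*Proof.* A string of length $K$ other than $G_K$ begins with $G_j+a$ for some $j<K$ and $a\ne g_{j+1}$. The gain of $a$ is at most $p'_{j+1}$. By diminishing returns, each later gain is at most $p_{j+1}$. So $B^\circ$ bounds the optimum of every function in question.

For the converse, let $j(S)$ be the length of the longest common prefix of $S$ and $G_K$. Define $\hat f$ by $\hat f(\emptyset)=0$ and
$$\hat f(S+a)-\hat f(S)=\rho_a(G_{j(S)}).$$
Since $j(S)$ is nondecreasing in the prefix order, $\hat f$ satisfies Assumption 1. It agrees with $f$ on every $G_j+a$. Now follow $G_j$ by an action attaining $p'_{j+1}$ and then by $K-j-1$ copies of $g_{j+1}$. The value of $\hat f$ on this string is the $j$th bracket in $B^\circ$. Also $\hat f(G_K)=P_K$. Hence the optimum of $\hat f$ is $B^\circ$.

The action $g_1$ is always feasible, so $B_s=Kp_1\ge B^\circ$ and $p_i\ge\alpha_ip_1$. In particular $P_K\ge(1+(K-1)\alpha)p_1$, and the stated inequalities follow.

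For equality, take two actions $g$ and $o$. Let every gain be $\alpha$ after a string beginning with $g$, and $1$ otherwise. A greedy run beginning with $g$ has value $1+(K-1)\alpha$, while the optimum is $K$. ∎

**Remark 3.** We do not compare $B^\circ$ with the term $R$ in $B$, because $R$ need not bound the optimum when actions may repeat. For $K=2$ and an additive objective with singleton values $2$ and $1$, the optimum is $4$ while $R=3$.

## V. Application

Consider the sensor coverage problem of [1], [13]. Events at a location $x$ have mass $w(x)\ge0$, and a sensor at $s$ detects them with probability $\pi(x,s)$. One chooses $K$ sites to maximize
$$f(S)=\sum_xw(x)\Big(1-\prod_{s\in S}\big(1-\pi(x,s)\big)\Big).$$
This function is monotone and submodular on all subsets of sites, so Theorem 4 applies with $d=\infty$.

The table evaluates the guarantees for $K=10$, the horizon used in [1]. Entries are rounded down. They hold for every mission space and sensing model whose run has the given $\alpha$.

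| $\alpha=1-\alpha_G$ | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 |
|---|---|---|---|---|---|
| $\alpha+(1-\alpha)/K$, from [1], [2], [4] | 0.460 | 0.550 | 0.640 | 0.730 | 0.820 |
| $1-q^K$, from [5] | 0.651 | 0.651 | 0.651 | 0.651 | 0.651 |
| $\Phi_{10,\infty}(\alpha)$ | 0.652 | 0.671 | 0.709 | 0.763 | 0.831 |

For large $K$ and $\alpha=1-1/e$, both earlier guarantees tend to about $0.632$, while Theorem 4 gives more than $0.710$.

If sensor footprints may have arbitrary shapes, the bound is exact for coverage itself. Take $u_i=\max\{q^{i-1},\alpha\}$, and let $K$ sensors cover disjoint regions of mass $1$. Add sensors $g_1,\dots,g_K$ with pairwise disjoint footprints. Sensor $g_i$ covers mass $u_i-u_{i+1}$ in each of the $K$ regions, and mass $u_i-K(u_i-u_{i+1})\ge0$ outside them. After $g_1,\dots,g_{i-1}$, each original sensor has gain $u_i\ge\alpha$, and each remaining $g_k$ keeps its singleton value $u_k\le u_i$. Thus $g_1,\dots,g_K$ is a greedy run that satisfies Assumption 2. Its value is $K\Phi_{K,\infty}(\alpha)$, while the original sensors cover mass $K$.

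## VI. Conclusions and Future Work

We found the exact guarantee implied by the greedy curvature on general set matroids, uniform set matroids and uniform string matroids. In each case it is certified using only values from the greedy run. Two questions remain open here. One is the rate at which $\Lambda_K(\alpha)$ approaches $1/2$ for $0<\alpha<1/2$. The other is whether the instance-by-instance optimality of $B^\circ$ has an efficiently computable counterpart for functions defined only on the independent sets of a matroid.
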